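# A Short Proof of the Full Information Theorem for a Non-atomic Service Scheduling Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the service scheduling game of Heydaribeni and Savla, in which a planner observes when a service of rate $\mu$ starts and privately suggests arrival times to a continuum of agents. Their structural theorem concerns obedient strategies with arrival rates at most $\mu$ and arrival windows that move forward with the start time. If these windows are no longer than the full information window, the strategy must induce the full information equilibrium. The theorem was stated for a cost weight $c\le 1/2$, and for general $c$ under a no-idling assumption. We give one short proof for all $0<c<1$ without that assumption. The prior may be any atomless distribution, or any distribution at all if the right end of the window is strictly increasing.

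## I. Introduction

A planner who knows more than the users of a system can influence them through her advice [1]. When the users interact, the advice must be obedient: following it must be optimal for each user, given that the others follow theirs [2]. It is useful to know when this constraint leaves the planner no choice other than the outcome of full disclosure.

Queues with strategic arrival times are a natural setting for this question. Their study goes back to the bottleneck model of Vickrey [3] and is surveyed in [4]. For a fluid queue with a known opening time and linear costs, the equilibrium is characterized in [5]. In other classes of games, private advice is known to produce nothing beyond mixtures of equilibria. See [6] for games with a smooth concave potential and [7] for non-atomic counterparts.

The closest work is that of Heydaribeni and Savla [8], where the opening time is random and only the planner observes it. Their main structural result [8, Theorem 3] assumes arrival rates bounded by the service rate, monotone arrival windows, and a cost weight $c\le1/2$. It says that an obedient strategy whose windows are no longer than the full information window must induce the full information equilibrium. A variant [8, Theorem 4] replaces $c\le 1/2$ by a no-idling assumption.

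The only earlier proof we know is the one in [8]. It introduces a threshold start time below which the queue is empty and establishes its regularity. It then splits the posterior cost at this threshold, differentiates the resulting integrals with moving limits, and argues that the posterior cost is convex. Finally, it expands the integrated first-order condition into four terms, one of which needs $c\le1/2$ to have the right sign.

In this paper, we keep one idea from [8]: integrating a first-order condition over all suggestions controls the squared distance of the arrival rate from a constant. We reach this estimate directly by writing the cost as a maximum, which gives a pointwise lower bound on its slope. This removes the threshold, the formula for the posterior cost, the convexity argument and the four-term expansion. It also proves both theorems at once, for every $0<c<1$.

The estimate determines the shape of the arrival process but not its position in time. The position is asserted at the end of the proofs in [8], but it does not follow from the first-order condition used there. We obtain it by a dominance argument, for atomless priors as in [8], and for arbitrary priors when the right end of the window is strictly increasing. Our proofs use no result of [8] or of the other cited works.

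Section II describes the model, Section III the obedience condition, and Section IV the full information equilibrium. Section V states the results, and Section VI gives examples on the role of the hypotheses. Section VII concludes, and the Appendix contains the proofs.

## II. Problem Formulation

We use the model of [8]. A server starts working at rate $\mu>0$ at a random time $\tau\ge0$, whose prior is common knowledge. A unit mass of agents joins the queue according to an *arrival process* $m$, which is a probability density on $\mathbb R$. Writing $A(t)=\int_{-\infty}^t m(s)\,ds$ and $x^+=\max(x,0)$, the queue length is

$$q(t)=\big(A(t)-\mu(t-\tau)^+\big)^+ .$$

The outer positive part is implicit in [8], where an empty queue is treated as a separate case. For a weight $0<c<1$, the cost of arriving at time $t$ is $C(t)=q(t)/\mu+(t-\tau)^+-c(t-\tau)$. Since $A\ge0$, this equals

$$C(t)=\max\Big\{\frac{A(t)}{\mu},\;t-\tau\Big\}-c(t-\tau). \tag{1}$$

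A *signaling strategy* $\pi$ assigns to each $\tau\ge0$ a distribution $\pi(\cdot|\tau)$ over arrival processes. The planner draws $m$ from it and privately suggests arrival times distributed according to $m$. We write $\mathbb P$ and $\mathbb E$ for probability and expectation over $(\tau,m)$, and take $m(t)$ to be jointly measurable in the outcome and in $t$.

**Assumptions:**

- **(a)** $m(t)\le\mu$ for all $t$.
- **(b)** Under $\pi(\cdot|\tau)$, the process $m$ vanishes outside a window $[\underline t_\tau,\bar t_\tau]$, and $\tau\mapsto\bar t_\tau$ is nondecreasing on $[0,\infty)$.

Assumption (a) is a standing assumption for both structural theorems of [8]; see Section III there. Assumption (b) is slightly weaker than its counterpart in [8], which asks both endpoints to be increasing.

Under (a), the function $C$ is $1$-Lipschitz. At almost every $t$, the derivative of the maximum in (1) is the derivative of one of its two entries, that is, $m(t)/\mu$ or $1$. In both cases,

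$$C'(t)\ge \frac{m(t)}{\mu}-c. \tag{2}$$

## III. Obedience Condition

The posterior of an agent who receives the suggestion $t$ is the law of $(\tau,m)$ reweighted by $m(t)/\mathbb E[m(t)]$. She obeys if no other time $s$ has a lower posterior cost. Clearing the denominator gives the following form of [8, Definition 1].

**Definition 1 (Obedience).** A strategy $\pi$ is *obedient* if, for almost every $t$,

$$\mathbb E\big[m(t)\,\big(C(s)-C(t)\big)\big]\ge0\qquad\text{for all } s\in\mathbb R. \tag{3}$$

In [8] the condition is required at every $t$, so each strategy that is obedient there is obedient here.

## IV. Full Information Extreme

When all agents know $\tau$, the equilibrium arrival process [5], [8, Theorem 1] is

$$m^F_\tau(t)=\mu c\quad\text{for}\quad \tau-\frac{1-c}{\mu c}< t<\tau+\frac1\mu,$$

and zero elsewhere. Its window has length $1/(\mu c)$. By (1), the resulting cost has slope $-c$ before the window, $0$ inside it, and $1-c$ after it. Thus $m^F_\tau$ is indeed an equilibrium, and always suggesting it is obedient.

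## V. Structural Results

**Theorem 1.** *Let $0<c<1$, and let $\pi$ be an obedient strategy that satisfies (a), (b) and $\bar t_\tau-\underline t_\tau\le 1/(\mu c)$. Suppose that the prior has no atoms, or that $\tau\mapsto\bar t_\tau$ is strictly increasing. Then, with probability one, $m=m^F_\tau$ almost everywhere.*

In other words, $\pi(\cdot|\tau)$ is concentrated on $m_\tau^F$ for all $\tau$ outside a set of prior probability zero. Obedience places no constraint on such a set.

The prior in the model of [8] has a density. Theorem 1 therefore contains [8, Theorem 3], whether "increasing" is read there in the weak or the strict sense. It also contains [8, Theorem 4] for every $0<c<1$. At $c=1$ the conclusion is false, as Example 3 shows.

For the proof, we write

$$b=\bar t_\tau,\qquad W=\Big[b-\frac1{\mu c},\,b\Big],\qquad e=\tau+\frac1\mu .$$

The bound on the window length means that $m$ vanishes outside $W$. The time $e$ is the earliest at which all agents can have been served. Comparing each suggestion with a slightly earlier arrival gives the following lemma.

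**Lemma 1.** *Under the hypotheses of Theorem 1, with probability one, $m=\mu c$ almost everywhere on $W$, $b\le e$, and*

$$C(s)-C(t)=(s-e)^+-c\,(s-b)^+\qquad\text{for all } t\in W,\ s\ge t. \tag{4}$$

It remains to exclude $b<e$. By (4), delaying up to time $e$ never hurts, and it strictly helps once the delay passes $b$. An agent does not know $e$, but she can safely wait until its earliest value compatible with her suggestion. The proof of Theorem 1 uses this deviation.

## VI. Examples

These examples are not used in the proofs.

**Example 1 (The first-order condition does not locate the window).** Take an atomless prior and $d>0$, and suggest $m(t)=m^F_\tau(t+d)$, so that $b=e-d$. On $W$, the difference $A(t)/\mu-(t-\tau)$ decreases to the value $d$, so $C$ is constant there by (1). A given $t$ is an endpoint of $W$ with probability zero. Hence every agent's posterior cost has derivative zero at her suggested time. Yet by Theorem 1 this strategy is not obedient. The first-order condition, which [8, Lemma 2] states to be equivalent to obedience, is therefore not sufficient.

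**Example 2 (Monotonicity and atoms).** Let $c\le1/2$ and $\tau=\theta+\xi$, where $\theta\in[0,1)$ and $\xi$ is an independent fair coin with values in $\{0,1\}$. The planner suggests $m^F_\theta$. Given $\theta$, the cost averaged over $\xi$ has slope $-c$ before the window, $0$ inside it, and at least $1/2-c$ after it. So the strategy is obedient, although $m\ne m^F_\tau$ with probability $1/2$. Taking $\theta$ uniform shows that monotonicity cannot be dropped from (b). Taking $\theta=0$ shows that weak monotonicity is not enough when the prior has atoms.

**Example 3 (The endpoint $c=1$).** If $c=1$, then $C\ge0$. Arrivals at rate $\mu$ on $[\tau+1,\tau+1+1/\mu]$ give every agent zero cost. This strategy is obedient, satisfies (a), (b) and the length bound, and keeps the server busy from the first arrival to the last. It nevertheless differs from $m_\tau^F$.

## VII. Conclusion

We gave a single proof of the two structural theorems of [8], valid for all $0<c<1$ and without the no-idling assumption. Under the hypotheses of Theorem 1, the option of arriving earlier forces the arrival rate to be $\mu c$, and the option of arriving later forces the arrivals to end exactly when the queue clears.

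## Appendix

### A. Proof of Lemma 1

Take $s=t-\varepsilon$ in (3), divide by $\varepsilon>0$, and integrate over $t$:

$$\mathbb E\int_W m(t)\,\frac{C(t)-C(t-\varepsilon)}{\varepsilon}\,dt\le0 .$$

The quotient lies in $[-1,1]$, so letting $\varepsilon\to0$ gives $\mathbb E\int_W mC'\le0$ by bounded convergence. On the other hand, $\int_W(m-\mu c)=0$ and (2) give

$$0\le\int_W(m-\mu c)^2=\int_W m\,(m-\mu c)\le\mu\int_W m\,C' .$$

Hence all these integrals vanish with probability one. In particular, $m=\mu c$ almost everywhere on $W$. Then $C'\ge0$ almost everywhere on $W$ by (2), and $\int_W C'=0$, so $C$ is constant on $W$.

By (1), $C$ has slope $1-c>0$ after time $e$, so $b\le e$. For $s\ge b$ we have $A(s)=1$, and (1) becomes $C(s)=1/\mu+(s-e)^+-c(s-\tau)$. Together with the constancy of $C$ on $W$, this gives (4). ∎

### B. Proof of Theorem 1

By Lemma 1, it suffices to show that $b\ge e$ almost surely. By that lemma and Fubini's theorem, for almost every $t$ we have $m(t)=\mu c\,\mathbf 1_{\{t\in W\}}$ almost surely. Choose a countable dense set $D\subset\mathbb R$ of such times at which (3) also holds. Substituting (4) into (3) gives, for $t\in D$ and all $s$,

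$$c\,\mathbb E\big[(s-b)^+\mathbf 1_{\{t\in W\}}\big]\le\mathbb E\big[(s-e)^+\mathbf 1_{\{t\in W\}}\big]. \tag{5}$$

(For $s<t$ both sides are zero.)

We first check that, almost surely,

$$\bar t_\sigma<b\qquad\text{for all }\sigma\in[0,\tau). \tag{6}$$

This is immediate if $\sigma\mapsto\bar t_\sigma$ is strictly increasing. Otherwise the prior has no atoms. Fix $x\in\mathbb R$ and $0<\varepsilon<1/(\mu c)$, and apply (5) with $t\in D\cap(x-\varepsilon,x)$ and $s=x+\varepsilon$. Since $b=x$ implies $t\in W$, and $t\in W$ implies $e>x-\varepsilon$, we get

$$c\,\varepsilon\,\mathbb P(b=x)\le2\varepsilon\,\mathbb P(|e-x|<\varepsilon).$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\mathbb P(b=x)=0$. A nondecreasing function takes only countably many values more than once, so $b$ almost surely avoids these values. This proves (6).

Now let $\underline\tau(t)=\inf\{\sigma\ge0:\bar t_\sigma\ge t\}$, ignoring the times $t$ for which this set is empty, as they never lie in $W$. If $t\in W$, then $\tau\ge\underline\tau(t)$. So the right side of (5) vanishes at $s=\underline\tau(t)+1/\mu$, and the left side must vanish too. Since $D$ is countable, almost surely

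$$b\ge\underline\tau(t)+\frac1\mu\qquad\text{for all }t\in D\cap W. \tag{7}$$

Fix an outcome at which (6) and (7) hold. If $\tau=0$, then (7) already gives $b\ge e$. Otherwise, for each $\sigma\in[0,\tau)$, (6) lets us pick $t\in D\cap W$ with $t>\bar t_\sigma$. Monotonicity gives $\underline\tau(t)\ge\sigma$, so $b\ge\sigma+1/\mu$ by (7). Letting $\sigma\uparrow\tau$ yields $b\ge e$.

Thus $b=e$ and $m=m^F_\tau$ almost everywhere, with probability one. ∎

## References

[1] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, no. 6, pp. 2590–2615, 2011.

[2] D. Bergemann and S. Morris, "Bayes correlated equilibrium and the comparison of information structures in games," *Theoretical Economics*, vol. 11, no. 2, pp. 487–522, 2016.

[3] W. S. Vickrey, "Congestion theory and transport investment," *American Economic Review*, vol. 59, no. 2, pp. 251–260, 1969.

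[4] M. Haviv and L. Ravner, "A survey of queueing systems with strategic timing of arrivals," *Queueing Systems*, 2021; arXiv:2006.12053.

[5] R. Jain, S. Juneja, and N. Shimkin, "The concert queueing game: To wait or to be late," *Discrete Event Dynamic Systems*, vol. 21, pp. 103–138, 2011.

[6] A. Neyman, "Correlated equilibrium and potential games," *International Journal of Game Theory*, vol. 26, no. 2, pp. 223–227, 1997.

[7] F. Koessler, M. Scarsini, and T. Tomala, "Correlated equilibria in large anonymous Bayesian games," arXiv:2107.06312, 2021.

[8] N. Heydaribeni and K. Savla, "Information design for a non-atomic service scheduling game," arXiv:2110.00090, 2021.
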